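\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Sharp limits on the local power of combinations of discrete p-values against monotone alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contador and Wu combine discrete p-values by adjusting each one toward a continuous target distribution in Wasserstein distance and adding the results. This paper studies how far the worst-case power of that procedure can be improved. We consider $n\to\infty$ i.i.d.\ p-values with a known, finitely supported null distribution, and local alternatives with a nonincreasing likelihood ratio. Every target with finite variance has arbitrarily small worst-case efficiency on three-point nulls. Up to location and scale, Student's $t_2$ is the only target that yields the best additive test for every null. Its efficiency is $1/V$, where $V$ is the variance of the suitably scaled adjusted statistic. The same quantity governs all tests. As $V\to\infty$ after $n\to\infty$, the smallest value of $n$ times the chi-squared divergence that guarantees power $1-\beta$ at level $\alpha$ lies asymptotically between two explicit multiples of $(z_\alpha+z_\beta)\sqrt V$, approximately $0.805$ and $1.058$. Both constants are attained. For a growing number of equally likely p-value levels, we obtain an asymptotically minimax test and show that the chi-bar-squared test needs at least $2.31$ times as many p-values.
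\end{abstract}

\section{Introduction}

\subsection{Challenges in choosing a combination statistic for discrete p-values}

Tests based on counts, contingency tables or permutations produce p-values with finitely many possible values. Under the null hypothesis, such a p-value $P$ satisfies
\begin{equation}\label{eq:null}
\P(P=F_i)=p_i=F_i-F_{i-1},\qquad 0=F_0<F_1<\dots<F_k=1,\quad k\ge2 .
\end{equation}
We call $F=(F_i)$ the null distribution. We realize $P$ as the smallest $F_i$ that is at least $U$, where $U\sim\text{Uniform}(0,1)$.

Contador and Wu \cite{CW23} proposed a general way to combine independent copies $P_1,\dots,P_n$. Given a target $Y=G^{-1}(1-U)$, the statistic with the probability masses of $P$ that is closest to $Y$ in quadratic Wasserstein distance is
\begin{equation}\label{eq:adjust}
Z_G=\E(Y\mid P).
\end{equation}
The target $\chi^2_2$ gives the mean-value-$\chi^2$ statistic $\ddot Z$ of Lancaster \cite{Lan49}. Contador and Wu refer $\sum_j\ddot Z_j$ to a moment-matched gamma distribution, which makes the type I error asymptotically exact. Their sequel \cite{CW25} treats five classical targets and compares their power in several parametric models.

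Once the level is asymptotically exact, any further gain in local power has to come from the statistic. No statistic is best at every alternative. Indeed, Birnbaum \cite{Bir54} showed that every monotone combination is optimal against some alternative with nonincreasing p-value densities, and \cite{HR18} identifies such alternatives for the classical methods. We therefore compare tests by what they guarantee over all monotone alternatives. How much can be gained by changing the target? How much more can be gained by giving up additivity?

The closest earlier work belongs to order-restricted inference. For ordered normal means, Abelson and Tukey \cite{AT63} found the linear contrast with the best worst-case efficiency, and Schaafsma and Smid \cite{SS66} treated unequal weights. Among all tests, Wei, Wainwright and Guntuboyina \cite{WWG19} proved that the minimax squared separation is of order $\sqrt{\log k}$ for $k$ ordered means with equal weights, and of order $\sqrt k$ for an orthant. They also showed that the likelihood ratio test, or chi-bar-squared test \cite{RWD88}, attains these orders. Their bounds hold up to constant factors. We are not aware of a sharp constant for ordered means, or of an explicit rate for the arbitrary weights $p_i$ that discrete p-values produce.

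\subsection{Contributions of this work}

Throughout, the p-values are i.i.d., $F$ is known, and the alternatives are local as $n\to\infty$ with $F$ fixed. Limits in $F$ are taken afterwards. We fix a level $\alpha$ and a power $1-\beta$ with $\alpha,\beta\in(0,1/2)$, and write $\tau=z_\alpha+z_\beta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. The \emph{threshold} of a test is the smallest value of $n$ times the chi-squared divergence from the null at which this power is guaranteed. Ratios of thresholds are thus ratios of sample sizes.

Our first contribution concerns the target. The classical maximin contrast turns out to be the adjustment \eqref{eq:adjust} toward Student's $t_2$ distribution, for every $F$ at once. Its threshold is $\tau^2V$, where
\begin{equation}\label{eq:V}
V=V(F)=\sum_{i=1}^k\frac{\bigl(\sqrt{F_i(1-F_i)}-\sqrt{F_{i-1}(1-F_{i-1})}\bigr)^2}{p_i}.
\end{equation}
Theorem \ref{thm:target} shows that no other target has this property, and it determines the worst-case loss of any target within a factor of two. The loss is unbounded whenever the target has finite variance, which is exactly when its Wasserstein distance to $Z_G$ is finite.

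Our second and main contribution is a lower bound for all tests, together with a new test. Define
\begin{equation}\label{eq:const}
c_0=\min_{x>0}\frac1{x^2}\int_0^x\frac{e^y-1}{y}\,dy\approx0.8928,\qquad
c_1=\min_{x>0}\frac{e^x-1}{x^2}\approx1.5441 .
\end{equation}
By Theorem \ref{thm:main}, along every sequence of nulls with $V\to\infty$, the best possible threshold lies between $(1-o(1))\tau\sqrt{V/c_1}$ and $(1+o(1))\tau\sqrt{V/c_0}$. Neither constant can be improved. The single number $V$ therefore determines the optimal sample size asymptotically within a factor of $1.32$.

Our third contribution is the exact asymptotic answer for equally likely levels $F_i=i/k$. As $k\to\infty$, the thresholds behave as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Test & Threshold, up to a factor $1+o(1)$\\
\hline
Gamma-calibrated mean-value-$\chi^2$ test of \cite{CW23} & $\tau^2k$\\
Best additive test ($t_2$ target) & $\frac12\tau^2\log k$\\
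Chi-bar-squared test & at least $\tau\sqrt{3\log k}$\\
Best possible test & $\tau\sqrt{\log k/(2c_0)}\approx0.748\,\tau\sqrt{\log k}$\\
\hline
\end{tabular}
\end{center}
The last line supplies the sharp constant for the rate in \cite{WWG19}. The line above it shows that the likelihood ratio test misses that constant.

\section{Comparing combination tests under monotone alternatives}\label{sec:setup}

Let $\cH$ be the space of functions of $P$ with null mean zero, with inner product $\langle f,g\rangle=\E(fg)$. Let $\cC\subset\cH$ be the cone of nonincreasing functions. For $s\in\cC$ and large $n$, write $\E_{n,s}$ for expectation when the p-values are i.i.d.\ with
\[
\P(P_j=F_i)=p_i\{1+s(F_i)/\sqrt n\}.
\]
The chi-squared divergence of this distribution from the null is $\|s\|^2/n$.

\begin{definition}
Let $\varphi_n(P_1,\dots,P_n)\in[0,1]$ be tests with $\limsup_n\E_{n,0}\varphi_n\le\alpha$. Their \emph{threshold} is the infimum of all $r>0$ such that
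\[
\liminf_{n\to\infty}\E_{n,s}\varphi_n\ge1-\beta\quad\text{for every }s\in\cC\text{ with }\|s\|^2\ge r .
\]
We write $R(F)$ for the infimum of the thresholds of all such sequences. The tests may be randomized and may depend on $F$.
\end{definition}

We use the change of variable of Anderson and Darling \cite{AD52}. For $u\in(0,1)$, put
\[
t=\frac12\log\frac u{1-u},\qquad \xi(t)=\frac{I(U\le u)-u}{\sqrt{u(1-u)}},\qquad\text{so that}\quad \E\{\xi(t)\xi(t')\}=e^{-|t-t'|}.
\]
The values $u=F_1,\dots,F_{k-1}$ give points $t_1<\dots<t_{k-1}$, which we call \emph{cuts}. The \emph{gaps} are $\delta_i=t_{i+1}-t_i$, with $\delta_0=\delta_{k-1}=\infty$. The variables $\xi_i=\xi(t_i)$ are functions of $P$. They form a basis of $\cH$, and $\cC=\{\sum_i\theta_i\xi_i:\theta_i\ge0\}$.

An \emph{additive test} is based on a nonconstant function $Z$ of $P$. It rejects when
\[
\sum_{j=1}^n Z(P_j)\ge n\E Z+(z_\alpha+o(1))\sqrt{n\Var Z}.
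\]
Moment-matched gamma quantiles have this form, because their shape parameter tends to infinity.

\begin{lemma}\label{lem:additive}
The additive test based on $Z$ has threshold $\tau^2/e(Z)$, where
\[
e(Z)=\min_{1\le i<k}\,\max\{\Cor(Z,\xi_i),0\}^2 .
\]
\end{lemma}

The Neyman--Pearson test for a known $s$ reaches limiting power $1-\beta$ at $\|s\|^2=\tau^2$. Thus $e(Z)$ is the worst-case Pitman efficiency relative to that test.

\section{Optimal choice of the target distribution}

\subsection{A target that is optimal for every null}

Formula \eqref{eq:adjust} only requires $\E|Y|<\infty$. In that generality $Z_G$ minimizes $\E(Z^2-2ZY)$ among functions $Z$ of $P$, which is the quadratic transport cost without the constant $\E Y^2$. Consider
\[
Y^\star=\frac{1-2U}{2\sqrt{U(1-U)}},\qquad Z^\star=\E(Y^\star\mid P).
\]
The variable $\sqrt2\,Y^\star$ has Student's $t_2$ distribution \cite{Jon02}. When $P=F_i$,
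\[
Z^\star=\frac{\sqrt{F_i(1-F_i)}-\sqrt{F_{i-1}(1-F_{i-1})}}{p_i},
\]
so $\E Z^\star=0$ and $\Var Z^\star=V$. We will also need the adjusted step functions and a set of weights,
\[
\zeta_t=\E\{\xi(t)\mid P\}\quad(t\in\R),\qquad w_i=\tfrac12\{\tanh(\delta_{i-1}/2)+\tanh(\delta_i/2)\}.
\]

\begin{proposition}\label{prop:t2}
For every $F$ we have $\langle Z^\star,\xi_i\rangle=1$ for all $i$, and
\[
Z^\star=\frac12\int_\R\zeta_t\,dt=\sum_iw_i\xi_i,\qquad V=\sum_iw_i=1+\sum_{i=1}^{k-2}\tanh(\delta_i/2)\le k-1 .
\]
Every nonconstant $Z$ satisfies $e(Z)\le1/V$, with equality if and only if $Z=a+bZ^\star$ with $b>0$.
\end{proposition}

The last assertion is the result of \cite{AT63,SS66} in the present notation. The $w_i$ also appear as the weights defining the magnitude of a finite subset of the line \cite{LW13}. We include a short proof because these identities are used throughout.

\subsection{Comparing general targets with the $t_2$ target}

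\begin{theorem}\label{thm:target}
Let $G$ be nondegenerate with finite mean. Put $\gamma(t)=\E\{Y\xi(t)\}$ and $\Gamma=(\inf\gamma/\sup\gamma)^2$.
\begin{enumerate}
\item[(i)] We have $\Gamma\le\inf_FV(F)\,e(Z_G)\le2\Gamma$. The same bounds hold if the infimum is restricted to nulls with $k=3$.
\item[(ii)] If $G$ has finite variance, then $\Gamma=0$.
\item[(iii)] The equality $e(Z_G)=1/V(F)$ holds for every $F$ if and only if $G$ is a $t_2$ distribution up to location and scale.
\end{enumerate}
\end{theorem}

Part (ii) covers the Fisher, Pearson, George, Stouffer and Edgington targets of \cite{CW25}. Each has arbitrarily small efficiency on three-point nulls, whereas $Z^\star$ has efficiency above $1/2$ on all such nulls. For Fisher's target the loss is explicit.

\begin{corollary}\label{cor:fisher}
With $\nu=\Var\ddot Z$,
\[
e(\ddot Z)=\frac4\nu\min_{1\le i<k}\frac{F_i\log^2F_i}{1-F_i}.
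\]
For $F_i=i/k$ and $k\to\infty$, we have $e(\ddot Z)\sim1/k$ and $V=\frac12\log k+O(1)$.
\end{corollary}

\section{An improved testing procedure and a lower bound for all tests}

\subsection{Exponential averaging of adjusted statistics}

Write
\[
\psi(y)=e^y-1,\qquad\Psi(x)=\int_0^x\frac{\psi(y)}y\,dy=\sum_{j\ge1}\frac{x^j}{j\,j!},\qquad\kappa(t,t')=\langle\zeta_t,\zeta_{t'}\rangle .
\]
Let $x_0\approx2.493$ and $x_1\approx1.594$ be the minimizers in \eqref{eq:const}, so that $\Psi(x_0)=c_0x_0^2$ and $\psi(x_1)=c_1x_1^2$. Put
\[
X_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\zeta_t(P_j)=\sqrt n\,\frac{\hat F_n(u)-u}{\sqrt{u(1-u)}},
\]
where $\hat F_n$ is the empirical CDF of the p-values, interpolated linearly between $F_0,\dots,F_k$. The proposed statistic is
\begin{equation}\label{eq:T}
T_n=\frac12\int_\R\Bigl[\exp\bigl\{\sqrt{x_0}\,X_n(t)-\tfrac12x_0\,\kappa(t,t)\bigr\}-1\Bigr]dt .
\end{equation}
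We reject when $T_n$ exceeds the upper $\alpha$ quantile of its limiting null distribution. By Proposition \ref{prop:t2}, the $t_2$ test averages $X_n(t)$ linearly, and \eqref{eq:T} replaces this by an exponential average. Averages of likelihood ratios have been used in related problems by Andrews and Ploberger \cite{AP94} and Walther \cite{Wal13}.

Two inequalities explain the performance of $T_n$. For $s=\sum_i\theta_i\xi_i\in\cC$, the mean of $X_n(t)$ is
\[
m_s(t)=\langle s,\zeta_t\rangle=\sum_i\theta_ie^{-|t-t_i|}.
\]
The first inequality bounds the shift of $T_n$ from below.

\begin{lemma}\label{lem:mean}
Let $h\ge0$ be continuous on $[0,\infty)$, with $h(y)/y$ nondecreasing. Suppose that $c>0$ and $\int_0^Mh(y)y^{-1}dy\ge cM^2$ for all $M>0$. Then
\[
\frac12\int_\R h(m_s(t))\,dt\ge c\|s\|^2\qquad\text{for every $F$ and every }s\in\cC .
\]
\end{lemma}

For $h=\psi$ we may take $c=c_0$, and equality holds at $s=x_0\xi_i$. A single step of a particular height therefore gives the smallest shift per unit of divergence. The second inequality bounds the null variance.

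\begin{lemma}\label{lem:var}
For every $F$ and $x>0$, we have $0\le\kappa(t,t')\le e^{-|t-t'|}$ and
\[
\frac14\iint\kappa(t,t')\,dt\,dt'=V,\qquad\frac14\iint\psi\{x\kappa(t,t')\}\,dt\,dt'\le\Psi(x)V .
\]
\end{lemma}

\subsection{Combining p-values with an arbitrary null distribution}

Consider a sequence of nulls with $V\to\infty$. We call it \emph{dense} if $\#\{i:\delta_i>\eta\}=o(V)$ for every $\eta>0$, and \emph{sparse} if $\min_i\delta_i\to\infty$.

\begin{theorem}\label{thm:main}
Along every sequence of nulls \eqref{eq:null} with $V\to\infty$,
\[
\frac1{\sqrt{c_1}}\le\liminf\frac{R(F)}{\tau\sqrt V}\le\limsup\frac{R(F)}{\tau\sqrt V}\le\frac1{\sqrt{c_0}} ,
\]
and the test based on $T_n$ has threshold at most $(1+o(1))\tau\sqrt{V/c_0}$. The ratio $R(F)/(\tau\sqrt V)$ converges to $1/\sqrt{c_0}$ along dense sequences and to $1/\sqrt{c_1}$ along sparse sequences.
\end{theorem}

Since $\tau^2\le R(F)\le\tau^2V$ always holds, it follows that $R(F)\asymp\sqrt{V(F)}$ uniformly over all $F$, with constants depending only on $\alpha$ and $\beta$.

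Both extremes occur for familiar tests. Equally likely levels form a dense sequence. Left-tailed p-values of $\text{Binomial}(K,\theta_0)$ statistics form a sparse sequence when $K\to\infty$ and $K\theta_0\to0$, because consecutive upper tail probabilities have ratio at most $K\theta_0/(1-\theta_0)$.

The lower bound uses a product prior with a Gaussian limit for the log-likelihood ratio, following the method of Ingster and Suslina \cite{IS03}. In the sparse case the $\xi_i$ are nearly orthogonal, and $c_1$ is what that method gives for an orthant. The dense case, and the upper bound for arbitrary nulls, require the control of interactions between steps provided by Lemmas \ref{lem:mean} and \ref{lem:var}.

\subsection{Combining p-values with equally likely levels}

Define $X_n\in\cH$ by $\langle X_n,f\rangle=n^{-1/2}\sum_jf(P_j)$ for $f\in\cH$, so that $X_n(t)=\langle X_n,\zeta_t\rangle$. The chi-bar-squared test is the local asymptotic form of the likelihood ratio test. It rejects when the squared norm of the projection of $X_n$ onto $\cC$ exceeds the upper $\alpha$ quantile of its limiting null distribution.

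\begin{corollary}\label{cor:equal}
For $F_i=i/k$ and $k\to\infty$,
\[
R(F)\sim\tau\sqrt{\frac{\log k}{2c_0}},
\]
and the test based on $T_n$ attains this value asymptotically. The threshold of the chi-bar-squared test is at least $(\sqrt{6c_0}-o(1))R(F)$, where $\sqrt{6c_0}\approx2.315$.
\end{corollary}

\section{Numerical Studies}

Table \ref{tab:eff} evaluates the exact formulas of Proposition \ref{prop:t2} and Corollary \ref{cor:fisher}. No simulation is involved. The first three nulls are used as examples in \cite{CW23}. The last column is the factor by which the $t_2$ target reduces the worst-case sample size.

\begin{table}[h]
\centering
\caption{Worst-case efficiencies against local monotone alternatives}\label{tab:eff}
\begin{tabular}{lcccc}
\hline
Null distribution & $V$ & $e(\ddot Z)$ & $e(Z^\star)$ & Ratio\\
\hline
$F_i=i/8$ & 1.96 & 0.144 & 0.509 & 3.5\\
Binomial$(5,0.5)$, left tail & 2.61 & 0.035 & 0.383 & 11\\
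Binomial$(5,0.1)$, left tail & 3.37 & $2.5\times10^{-5}$ & 0.297 & $1.2\times10^4$\\
$F_i=i/1000$ & 4.45 & 0.0010 & 0.225 & $2.2\times10^2$\\
\hline
\end{tabular}
\end{table}

In each row, the worst alternative for $\ddot Z$ is a deficit of the largest p-value. An excess of the smallest p-value is also difficult: for $F_i=i/k$, the efficiency of $\ddot Z$ in that direction is asymptotic to $(\log k)^2/k$. These are worst-case comparisons, and $\ddot Z$ remains optimal when $s$ is proportional to $\ddot Z-2$.

\section{Discussion}

The adjustment \eqref{eq:adjust} contains the best additive test against local monotone alternatives, provided that the target may have infinite variance. Giving up additivity lowers the threshold from order $V$ to order $\sqrt V$, and no further improvement in order is possible.

The order of limits restricts the practical reading of these results. The Gaussian approximation requires large expected counts $np_i$, which is demanding in the third row of Table \ref{tab:eff}. Moreover, $R(F)\ge\tau^2$, so the asymptotic constants of Theorem \ref{thm:main} can be accurate only when $V$ is large compared with $\tau^2$. For the nulls in the table, the relevant conclusion is the exact one about $Z^\star$.

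We have not identified the exact constant for sequences between the dense and sparse cases, such as binomial nulls with fixed $\theta_0$ and $K\to\infty$. Theorem \ref{thm:main} confines it to an interval whose endpoints have ratio below $1.32$. Bounds that are uniform in $n$, and extensions to non-identically distributed p-values, also remain open.

\appendix
\section{Proofs}

For fixed $F$, the central limit theorem gives $X_n\Rightarrow s+N$ under $\E_{n,s}$, where $N$ is a standard Gaussian vector in $\cH$. Under the null, the log-likelihood ratio is $\langle X_n,s\rangle-\|s\|^2/2+o_{\P}(1)$. The experiments therefore converge to the one in which $s+N$ is observed. By \cite[Theorem 15.1]{vdV98}, a pointwise limit of power functions on any set of parameters is the power function of a test in this Gaussian experiment.

We will repeatedly use the bounds $xa\le\psi(xa)\le a\psi(x)$ for $a\in[0,1]$ and $x>0$.

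\subsection{Proof of Lemma \ref{lem:additive}}

The limiting power at $s\neq0$ is $\Phi\{\|s\|\Cor(Z,s)-z_\alpha\}$. Let $b=\min_i\Cov(Z,\xi_i)$. If $b\le0$, the limiting power is at most $\alpha$ along a ray of $\cC$, so the threshold is infinite. If $b>0$, then for $s=\sum_i\theta_i\xi_i\in\cC$,
\[
\Cov(Z,s)\ge b\sum_i\theta_i\ge b\|s\|,
\]
with equality along the ray of a minimizing $\xi_i$. The threshold is therefore $\tau^2\Var Z/b^2$. \qed

\subsection{Proof of Proposition \ref{prop:t2}}

Since $\E\{Y^\star I(U\le u)\}=\sqrt{u(1-u)}$ and $\E Y^\star=0$, we have $\E\{Y^\star\xi(t)\}=1$ for all $t$. In particular, $\langle Z^\star,\xi_i\rangle=1$.

The element $\zeta_t$ of $\cH$ is determined by the equations $\langle\zeta_t,\xi_l\rangle=e^{-|t-t_l|}$. Between consecutive cuts, the right-hand sides solve $y''=y$. Hence
\begin{equation}\label{eq:interp}
\zeta_t=\frac{\sinh(t_{i+1}-t)\,\xi_i+\sinh(t-t_i)\,\xi_{i+1}}{\sinh\delta_i},\qquad t_i\le t\le t_{i+1}.
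\end{equation}
Likewise, $\zeta_t=e^{-(t_1-t)}\xi_1$ for $t\le t_1$, and $\zeta_t=e^{-(t-t_{k-1})}\xi_{k-1}$ for $t\ge t_{k-1}$. Each coefficient in \eqref{eq:interp} integrates to $\tanh(\delta_i/2)$, so $\frac12\int\zeta_t\,dt=\sum_iw_i\xi_i$. The inner product of this element with $\xi_l$ is $\frac12\int e^{-|t-t_l|}dt=1$, so it equals $Z^\star$. Consequently $V=\sum_iw_i\langle\xi_i,Z^\star\rangle=\sum_iw_i$.

Finally,
\[
\min_i\Cor(Z,\xi_i)\le\frac1V\sum_iw_i\Cor(Z,\xi_i)=\frac{\Cor(Z,Z^\star)}{\sqrt V}\le\frac1{\sqrt V}.
\]
Equality throughout forces $\Cor(Z,Z^\star)=1$, and it holds for $Z=Z^\star$. \qed

\medskip
We record two consequences for later use. For every $i$, and for every interval $J$ of length $|J|$,
\begin{equation}\label{eq:weights}
\sum_lw_le^{-|t_i-t_l|}=1,\qquad\sum_{l:\,t_l\in J}w_l\le1+|J|/2 .
\end{equation}
The inequality follows from $\tanh y\le\min(y,1)$.

\subsection{Proof of Theorem \ref{thm:target}}

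The function $\gamma$ is continuous. It is positive because $Y$ is a nonconstant, nonincreasing function of $U$. Also, $\Cov(Z_G,\xi_i)=\gamma(t_i)$.

(i) Since $Z_G$ is nonincreasing, $Z_G-\E Y=\sum_ia_i\xi_i$ with $a_i\ge0$. Proposition \ref{prop:t2} gives
\[
\sum_ia_i=\Cov(Z_G,Z^\star)=\sum_iw_i\gamma(t_i)\le V\sup\gamma .
\]
Thus $\Var Z_G=\sum_ia_i\gamma(t_i)\le V(\sup\gamma)^2$, and $Ve(Z_G)\ge\Gamma$. Conversely, take the three-point null whose cuts are any two distinct numbers $t$ and $t'$. Then $V<2$ and $\Var Z_G\ge\gamma(t')^2$, so $Ve(Z_G)\le2\gamma(t)^2/\gamma(t')^2$. Taking the infimum over $t$ and $t'$ proves the upper bound.

(ii) By the Cauchy--Schwarz inequality,
\[
\gamma(t)^2\le\frac{\E\{(Y-\E Y)^2I(U\le u)\}}{1-u}\to0\qquad\text{as }u\to0 .
\]

(iii) Sufficiency is Proposition \ref{prop:t2}. For necessity, the equality case of that proposition shows that $\gamma(t_1)=\gamma(t_2)$ for every three-point null. Hence $\gamma$ is a constant $b>0$, that is,
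\[
\int_0^u\{G^{-1}(1-v)-\E Y\}\,dv=b\sqrt{u(1-u)},\qquad 0<u<1.
\]
Differentiation gives $Y=\E Y+bY^\star$ almost surely. \qed

\subsection{Proof of Corollary \ref{cor:fisher}}

For $Y=-2\log U$ we have $\gamma(t)^2=4u\log^2u/(1-u)$, which gives the formula. Now let $F_i=i/k$. Then $\ddot Z\to Y$ in $L^2$, so $\nu\to4$. Since $|\log u|\ge1-u$, the minimum in the formula is at least $k^{-1}(1-k^{-1})$. The term with $i=k-1$ is asymptotic to $1/k$, so $e(\ddot Z)\sim1/k$. The finite gaps have sum $\log(k-1)$ and satisfy
\begin{equation}\label{eq:gaps}
\delta_i=\frac12\log\Bigl(1+\frac1i\Bigr)+\frac12\log\Bigl(1+\frac1{k-i-1}\Bigr)\le\frac1{\min(i,k-i-1)} .
\end{equation}
Their cubes therefore have a bounded sum. Since $|\tanh y-y|\le y^3/3$ for $y\ge0$, we obtain $V=\frac12\log k+O(1)$. \qed

\subsection{Proof of Lemma \ref{lem:mean}}

Assume $s\ne0$ and write $m=m_s$. Between cuts we have $m''=m>0$, and at $t_i$ the derivative $m'$ drops by $2\theta_i$. Integration by parts gives
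\[
\|s\|^2=\sum_i\theta_im(t_i)=\frac12\int_\R(m^2+m'^2)\,dt .
\]
The line splits into finitely many maximal intervals on which $m$ is strictly monotone. It suffices to show, for each such interval $J$, that
\begin{equation}\label{eq:run}
\int_J\{h(m)-c(m^2+m'^2)\}\,dt\ge0 .
\end{equation}
By reflection, we may suppose that $m$ increases on $J$, from $b\ge0$ to $M$.

The left endpoint of $J$ is either $-\infty$ or a local minimum. In the first case, $b=0$ and $m'=m$ near that endpoint. In the second case $m'=0$ there, because $m'$ has no upward jumps. In both cases $m^2-m'^2$ starts at $b^2$. This quantity is constant between cuts. At a cut inside $J$ it cannot decrease, since $m'$ drops and remains nonnegative. Hence, apart from finitely many points of $J$,
\[
0<m'\le\sqrt{m^2-b^2}.
\]
The assumptions on $h$ give $h(y)\ge\int_0^yh(v)v^{-1}dv\ge cy^2$. The expression in braces below is therefore decreasing in $m'$, and the left side of \eqref{eq:run} equals
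\[
\int_b^M\Bigl\{\frac{h(m)-cm^2}{m'}-cm'\Bigr\}dm\ \ge\ \int_b^M\frac{h(m)}{\sqrt{m^2-b^2}}\,dm-c\int_b^M\frac{2m^2-b^2}{\sqrt{m^2-b^2}}\,dm .
\]
Put $A=\sqrt{M^2-b^2}$. The last integral equals $MA$. In the preceding integral, substitute $y=\sqrt{m^2-b^2}$. For $0\le y\le A$ we have $\sqrt{b^2+y^2}\ge My/A$, so the monotonicity of $h(v)/v$ yields
\[
\int_0^A\frac{h(\sqrt{b^2+y^2})}{\sqrt{b^2+y^2}}\,dy\ge\frac AM\int_0^M\frac{h(v)}v\,dv\ge cMA .
\]
This proves \eqref{eq:run}. \qed

\subsection{Proof of Lemma \ref{lem:var}}

Fix $t$ and write $\zeta_t=\sum_ia_i\xi_i$. By \eqref{eq:interp} and the formulas following it, $a_i\ge0$. Also $\kappa(t,t')=\sum_ia_ie^{-|t'-t_i|}$. For either choice of sign, the function
\[
\rho(y)=e^y\kappa(t,t\pm y),\qquad y\ge0,
\]
is therefore nonnegative and nondecreasing. Its limit at infinity is $\sum_ia_ie^{\pm(t_i-t)}$. For $t\in[t_1,t_{k-1}]$ this limit equals one, because the interpolation \eqref{eq:interp} reproduces $e^{\pm t}$. For other $t$ it is at most one by inspection. Hence $0\le\rho\le1$, which is the first assertion.

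For every integer $j\ge1$,
\[
\int_0^\infty e^{-jy}\rho(y)^j\,dy\le\frac1j\int_0^\infty e^{-y}\rho(y/j)\,dy\le\frac1j\int_0^\infty e^{-y}\rho(y)\,dy .
\]
Adding the two signs and integrating over $t$ gives $\iint\kappa^j\le j^{-1}\iint\kappa$. Proposition \ref{prop:t2} gives $\frac14\iint\kappa=\|Z^\star\|^2=V$. Multiplying by $x^j/j!$ and summing over $j$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}

We treat two cases together.
\begin{itemize}
\item[(a)] The sequence is arbitrary, $\lambda(dt)=dt/2$, and $(x,c)=(x_0,c_0)$.
\item[(b)] The sequence is sparse, $\lambda$ is counting measure on the cuts, and $(x,c)=(x_1,c_1)$.
\end{itemize}
Put $\mu=\sqrt x$ and, for $X\in\cH$,
\[
g(X)=\int\bigl[\exp\{\mu\langle X,\zeta_t\rangle-x\|\zeta_t\|^2/2\}-1\bigr]\lambda(dt).
\]
In case (a), $g(X_n)=T_n$. Since $\|\zeta_t\|$ decays exponentially as $|t|\to\infty$, the function $g$ is smooth and $g(N)$ has all moments. It is strictly increasing in the direction $Z^\star$, so $g(s+N)$ has no atoms. Let $q$ be the upper $\alpha$ quantile of $g(N)$. The test that rejects when $g(X_n)>q$ then has limiting size $\alpha$ and limiting power $\P\{g(s+N)>q\}$. All further limits are taken along the sequence of nulls.

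In case (b), $\sum_le^{-|t_i-t_l|}\to1$ uniformly in $i$, and $V\sim k-1$. Together with Lemma \ref{lem:var}, this shows that in both cases we eventually have
\begin{equation}\label{eq:rows}
\int\kappa(t,t')\lambda(dt')\le2\quad\text{on the support of }\lambda,\qquad V\le\iint\kappa\,d\lambda\,d\lambda\le2V .
\end{equation}
The variance $\sigma^2=\Var g(N)=\iint\psi(x\kappa)\,d\lambda\,d\lambda$ is at most $\Psi(x_0)V$ in case (a), and is asymptotic to $\psi(x_1)V$ in case (b). Thus
\begin{equation}\label{eq:sigma}
xV\le\sigma^2\le(1+o(1))\,cx^2V .
\end{equation}

\emph{Step 1: the null distribution.} We use the second-order Poincar\'e inequality of Chatterjee \cite[Theorem 2.2]{Cha09}. If $g$ is $C^2$ and $g(N)$ has a finite fourth moment, then the total variation distance between $g(N)$ and the normal law with the same mean and variance is at most
\[
2\sqrt5\,\sigma^{-2}\bigl(\E\|\nabla g(N)\|^4\bigr)^{1/4}\bigl(\E\|\nabla^2g(N)\|_{\rm op}^4\bigr)^{1/4}.
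\]
Let $L_t=\exp\{\mu\langle N,\zeta_t\rangle-x\|\zeta_t\|^2/2\}$. Then
\[
\nabla g(N)=\mu\int L_t\zeta_t\,\lambda(dt),\qquad\nabla^2g(N)=x\int L_t\,\zeta_t\otimes\zeta_t\,\lambda(dt).
\]
A product of four variables $L_t$ has mean at most $e^{6x}$. By \eqref{eq:rows} and $0\le\kappa\le1$,
\begin{align*}
\E\|\nabla g(N)\|^4&\le x^2e^{6x}\Bigl(\iint\kappa\,d\lambda\,d\lambda\Bigr)^2=O(V^2),\\
\E\,\mathrm{tr}\{(\nabla^2g(N))^4\}&\le x^4e^{6x}\int\kappa(y_1,y_2)\kappa(y_2,y_3)\kappa(y_3,y_4)\,\lambda^{\otimes4}(dy)=O(V).
\end{align*}
The trace bounds the fourth power of the operator norm, so the distance is $O(V^{-1/4})$. Hence $g(N)/\sigma$ is asymptotically standard normal, and $q/\sigma\to z_\alpha$.

\emph{Step 2: the shift.} Fix $\varepsilon>0$ and let $r=(\tau+2\varepsilon)\sigma/(cx)$, which tends to infinity. Choose any $s\in\cC$ with $\|s\|^2=r$ for each null, and put
\[
D=g(s+N)-g(N)=\int\psi(\mu m_s(t))L_t\,\lambda(dt).
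\]
We claim that
\begin{equation}\label{eq:shift}
\P\{D\ge(\tau+\varepsilon)\sigma\}\to1 .
\end{equation}
By passing to subsequences, we may assume that $\E D/r$ either tends to infinity or stays bounded.

In the first situation, Jensen's inequality gives $D\ge(\E D)\exp(\mu\bar N-x/2)$, where $\bar N$ is a weighted average of the variables $\langle N,\zeta_t\rangle$. This average is centered Gaussian with variance at most one. Thus $D/r\to\infty$ in probability, and \eqref{eq:shift} holds.

In the second situation, let $M=\mu\max m_s$. The maximum is attained at a cut $t_i$, and $\mu m_s(t)\ge Me^{-|t-t_i|}$. It follows that $\E D\ge\Psi(M)$ in case (a), and $\E D\ge\psi(M)\ge\Psi(M)$ in case (b). Hence $M=O(\log r)$. Define
\[
h(y)=\begin{cases}\psi(y),&0\le y\le3,\\ \psi(3)y^2/9,&y>3,\end{cases}
\qquad D_0=\int h(\mu m_s(t))L_t\,\lambda(dt).
\]
Since $\psi(y)/y^2$ increases for $y\ge2$, we have $h\le\psi$ and $D_0\le D$.

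We next check that $\E D_0\ge cxr$. In case (a), $h$ satisfies the assumptions of Lemma \ref{lem:mean} with $c=c_0$, because $\psi(3)/9>2>2c_0$. Applying the lemma to $\mu s$ gives the bound. In case (b), $h(y)\ge c_1y^2$ for all $y$, and $\sum_im_s(t_i)^2\ge\sum_i\theta_im_s(t_i)=r$, which again gives the bound.

Finally, $\Cov(L_t,L_{t'})=\psi\{x\kappa(t,t')\}\le\psi(x)\kappa(t,t')$, so \eqref{eq:rows} yields
\[
\frac{\Var D_0}{(\E D_0)^2}\le\frac{2\psi(x)h(M)}{\E D_0}=O\Bigl(\frac{\log^2r}r\Bigr).
\]
Since $\E D_0\ge(\tau+2\varepsilon)\sigma$, Chebyshev's inequality proves \eqref{eq:shift}.

\emph{Step 3: the power.} Steps 1 and 2 give
\[
\liminf\P\{g(s+N)>q\}\ge\Phi(z_\beta+\varepsilon)>1-\beta .
\]
The choice of $s$ was arbitrary, so the bound is uniform over $s\in\cC$ with $\|s\|^2=r$. It extends to $\|s\|^2\ge r$, because $D$ increases when $s$ is multiplied by a number larger than one. The threshold is thus eventually at most $r$. Using \eqref{eq:sigma} and letting $\varepsilon\downarrow0$, we obtain the bound $(1+o(1))\tau\sqrt{V/c}$. \qed

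\subsection{Proof of Theorem \ref{thm:main}: lower bounds}

Fix $x>0$, put $\mu=\sqrt x$, and let
\[
Q=\sum_{i,l}w_iw_l\,\psi\bigl(xe^{-|t_i-t_l|}\bigr).
\]
By \eqref{eq:weights}, $xV\le Q\le\psi(x)V$. We first prove that
\begin{equation}\label{eq:lower}
R(F)\ge(1-o(1))\,\tau xV/\sqrt Q .
\end{equation}

\emph{Step 1: the prior.} Let $\ell=\lceil\log V\rceil$, which we may assume is at least two. Partition the line into consecutive intervals of length $\ell$, and delete every $\ell$th interval. Among the $\ell$ ways to do this, choose one for which the deleted cuts have total weight $\sum w_i$ at most $V/\ell$. What remains consists of blocks $B$ of length $\ell(\ell-1)$, separated by distance $\ell$. By \eqref{eq:weights}, the cuts in a block have total weight $w(B)\le\ell^2$.

Fix $a\in(0,\tau)$ and put $\epsilon=a/\sqrt Q$, so that $\epsilon\ell^2\to0$. Independently in each block, select at most one cut, choosing $t_i$ with probability $\epsilon w_i$. Let $S$ be the set of selected indices, and set
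\[
s=\mu\sum_{i\in S}\xi_i\in\cC .
\]
We have $\E|S|\sim\epsilon V\to\infty$ and $\Var|S|\le\E|S|$. The $\xi_i$ are positively correlated, so $\|s\|^2\ge x|S|$. For each fixed $\eta\in(0,1)$, the prior therefore satisfies
\begin{equation}\label{eq:prior}
\P(\|s\|^2\ge r)\to1,\qquad r=(1-\eta)\,axV/\sqrt Q .
\end{equation}

\emph{Step 2: independent blocks.} The functions $f_i(y)=\sqrt2\,e^{-(y-t_i)}I(y\ge t_i)$ have inner products $e^{-|t_i-t_l|}$ in $L^2(\R)$. Thus $\xi_i\mapsto f_i$ defines an isometry. Every test based on $s+N$ can consequently be carried out by observing Gaussian white noise $W$ on $\R$ with drift $\mu\sum_{i\in S}f_i$.

Let $\tilde f_i$ equal $f_i$ on $[t_i,t_i+\ell]$ and zero elsewhere. Then $\|f_i-\tilde f_i\|=e^{-\ell}\le1/V$. The total variation distance between two Gaussian shifts is at most the distance between their drifts. Replacing each $f_i$ by $\tilde f_i$ therefore changes the average power of any test by at most $\mu\E|S|/V=o(1)$.

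Truncated functions from different blocks have disjoint supports. After the replacement, the likelihood ratio of the mixture to the null is
\[
\Lambda=\prod_B(1+\Delta_B),\qquad\Delta_B=\epsilon\sum_{t_i\in B}w_i\bigl[\exp\{\mu W(\tilde f_i)-x\|\tilde f_i\|^2/2\}-1\bigr].
\]
Under the null, the $\Delta_B$ are independent and centered. Since $\langle\tilde f_i,\tilde f_l\rangle\le e^{-|t_i-t_l|}$,
\[
\sum_B\Var\Delta_B\le\epsilon^2Q=a^2 .
\]
Minkowski's inequality gives, with a constant $C$ depending only on $x$,
\[
\sum_B\E|\Delta_B|^3\le C\epsilon^3\sum_Bw(B)^3\le C\epsilon^3\ell^4V\to0 .
\]

\emph{Step 3: the average power.} Pass to a subsequence along which $\sum_B\Var\Delta_B\to b^2$, where $0\le b\le a$. The third-moment bound implies that $\sum_B\Delta_B\Rightarrow\mathcal N(0,b^2)$, and that $\sum_B\Delta_B^2\to b^2$ and $\sum_B|\Delta_B|^3\to0$ in probability. Taylor expansion gives
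\[
\log\Lambda\Rightarrow\mathcal N(-b^2/2,b^2).
\]
For any test $\varphi$ of level $\alpha$ and any $v>0$,
\[
\E(\varphi\Lambda)\le v\alpha+\E(\Lambda-v)_+=v\alpha+1-\E\min(\Lambda,v).
\]
With $v=\exp(bz_\alpha-b^2/2)$, the right side tends to $\Phi(b-z_\alpha)$. Hence every level-$\alpha$ test in the Gaussian experiment has average power at most $\Phi(a-z_\alpha)+o(1)$, and $\Phi(a-z_\alpha)<1-\beta$.

Suppose now that $R(F)<r$ for infinitely many nulls in the sequence. For each of them, take tests $\varphi_n$ with threshold below $r$. The prior has finite support, so along a subsequence in $n$ their powers converge at zero and at every point of that support. The representation theorem quoted at the start of the appendix gives a level-$\alpha$ test in the Gaussian experiment with power at least $1-\beta$ at every support point with $\|s\|^2\ge r$. By \eqref{eq:prior}, its average power is at least $1-\beta-o(1)$, a contradiction. Letting $a\uparrow\tau$ and $\eta\downarrow0$ proves \eqref{eq:lower}.

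\emph{Step 4: the constants.} Take $x=x_1$. Then $Q\le c_1x_1^2V$, and \eqref{eq:lower} gives $R(F)\ge(1-o(1))\tau\sqrt{V/c_1}$ for every sequence.

Now let the sequence be dense, and fix $\eta,L>0$. Call $t_i$ \emph{good} if every cut within distance $L$ of it has both adjacent gaps at most $\eta$. Only $o(V)$ cuts are adjacent to a larger gap. By \eqref{eq:weights}, the cuts that are not good have total weight $o(V)$, and their rows contribute $o(V)$ to $Q$.

Let $t_i$ be good. For $|t_l-t_i|\le L$, the points whose nearest cut is $t_l$ form an interval of length $(\delta_{l-1}+\delta_l)/2\ge2w_l$, contained in $[t_l-\eta,t_l+\eta]$. Therefore
\[
\sum_{|t_l-t_i|\le L}w_l\,\psi\bigl(xe^{-|t_i-t_l|}\bigr)\le\frac12\int_\R\psi\bigl(xe^{\eta-|y|}\bigr)dy=\Psi(xe^\eta).
\]
Each unit interval has weight at most $3/2$, so the terms with $|t_l-t_i|>L$ sum to at most $5\psi(x)e^{-L}$. Letting $\eta\downarrow0$ and $L\to\infty$ gives $\limsup Q/V\le\Psi(x)$. With $x=x_0$, \eqref{eq:lower} becomes $R(F)\ge(1-o(1))\tau\sqrt{V/c_0}$. Together with the upper bounds, this proves the theorem. \qed

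\subsection{Proof of Corollary \ref{cor:equal}}

By \eqref{eq:gaps}, the number of gaps exceeding any fixed $\eta$ is bounded. Since $V\sim\frac12\log k$, the sequence is dense, and the first assertion follows from Theorem \ref{thm:main}.

Let $\bar\chi^2_k$ denote the squared norm of the projection of $N$ onto $\cC$. For equal weights, this variable is a mixture of chi-squared variables whose number of degrees of freedom has generating function $\prod_{j=2}^k\{(z+j-1)/j\}$ \cite[Sections 2.3--2.4]{RWD88}. It is therefore distributed as $\sum_{j=2}^kB_jN_j^2$, where $B_j\sim\text{Bernoulli}(1/j)$ and $N_j\sim\mathcal N(0,1)$ are all independent. The mean is $\log k+O(1)$ and the variance is $3\log k+O(1)$. The third absolute central moments of the summands add up to $O(\log k)$, so Lyapunov's theorem gives
\[
(\bar\chi^2_k-\log k)/\sqrt{3\log k}\Rightarrow\mathcal N(0,1).
\]

Take $s=\sqrt r\,\xi_1$ with $r=a\sqrt{3\log k}$ and $0<a<\tau$. Let $\cC'$ be the cone of centered functions that vanish at $F_1$ and are nonincreasing on $F_2,\dots,F_k$. It is orthogonal to $\xi_1$, and $\cC\subset\R\xi_1+\cC'$. Enlarging a closed convex cone cannot decrease the norm of a projection onto it. At $s+N$, the statistic is therefore at most
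\[
(\sqrt r+\langle N,\xi_1\rangle)^2+\bar\chi^2_{k-1}=r+\bar\chi^2_{k-1}+o_{\P}(\sqrt{\log k}).
\]
The power is at most $\Phi(a-z_\alpha)+o(1)$, which is eventually below $1-\beta$. Hence the threshold is at least $(1-o(1))\tau\sqrt{3\log k}=(\sqrt{6c_0}-o(1))R(F)$. \qed

\end{document}
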